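\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FC}{\mathcal{F}_C}
\newcommand{\IZC}{\mathcal{IZC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Minimax Cost of Finding Feasible Normal Systems\\ with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many replications are needed to decide which of $k$ simulated systems satisfy $s$ stochastic constraints, up to given tolerance levels and with probability at least $1-\alpha\ge 3/4$, when common random numbers (CRN) are available and the outputs are jointly normal. CRN are generally thought to be of little use for this problem. Let $\Sigma$ be the positive definite covariance matrix of all outputs, in units of the tolerance levels. Let $\Gamma$ be the least value of $\tr(\Sigma C^{-1})$ over matrices $C$ for which an $N(0,C)$ vector lies in $[-1,1]^{ks}$ with probability at least $1-\alpha$. For one constraint and known $\Sigma$, we prove that the minimax expected number of replications is $k+\Gamma$ up to universal constant factors, for every $k$ and $\Sigma$. With $s$ constraints, our bounds differ by a further factor of $s^2$. The lower bound covers all sequential procedures and is proved by running an arbitrary procedure through a sequence of relaxed tolerance levels. The upper bound is attained by a fixed allocation with ordinary CRN. An unknown $\Sigma$ costs at most a constant factor and $O(k(ks+\log(1/\alpha)))$ further replications. For one constraint and known $\Sigma$, we also give a procedure that estimates the relaxed tolerance levels of all systems jointly and is within a logarithmic factor of every valid procedure at every mean vector. In a hierarchical example with tolerance level $\epsilon$ and fixed $\alpha$, CRN reduce the minimax cost from order $k+\epsilon^{-2}k\log k$ to order $k+\epsilon^{-2}\log^3k$.

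\medskip
\noindent\emph{Subject classification:} Simulation, Ranking and Selection, Feasibility Check, Common Random Numbers, Minimax Optimality
\end{abstract}

\section{Introduction}

Ranking and selection (R\&S) concerns decisions about a finite collection of systems whose performance can only be estimated by simulation. In constrained R\&S, a basic task is to find the systems whose expected performance measures lie below given thresholds. \citet{AK} and \citet{BK} give fully sequential procedures for this task. Their guarantees refer to a tolerance level, within which either decision is acceptable.

\citet{ZAKP} observe that a single tolerance level is wasteful for systems far from the thresholds. Their procedure $\mathcal{IZR}$ works with several relaxed tolerance levels and two shifted thresholds per level, and their procedure $\mathcal{IZE}$ estimates a relaxed level from preliminary data. They prove validity, show savings empirically, and suggest pooling data across systems as a next step. This leaves open how small the total number of replications can be, and how much one system's data can do for another.

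In all of these procedures, each system is judged by its own observations. Their expected cost is therefore unaffected by the dependence that common random numbers (CRN) create. CRN are a standard tool for selecting the best system \citep{NM,KN,SBV}. For feasibility, however, \citet[Section 5.1]{ZAKP} expect little effect from them, since systems are compared with constants and not with each other. \citet{KAKZ}, citing \citet{Z22}, report that CRN are generally not recommended.

In this paper, we determine what CRN are worth for feasibility determination with jointly normal outputs. Let $\Sigma$ be the covariance matrix of the outputs in units of the tolerance levels, and put
\[
\Gamma=\min\big\{\tr(\Sigma C^{-1}):\ \Pr\{\|N(0,C)\|_\infty>1\}\le\alpha\big\}.
\]
Let $N^*$ be the smallest worst-case expected number of replications of a valid procedure that knows $\Sigma$. Our main result (Theorem~\ref{thm:main}) states that for $k$ systems, $s$ constraints, $\alpha\le1/4$, and every positive definite $\Sigma$,
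\[
\max\Big\{\frac k2,\ \frac{\Gamma}{2000\,s^2}\Big\}\ \le\ N^*\ \le\ k+1024\,\Gamma .
\]
No limit is taken in $k$, $\alpha$, or the tolerance levels, and no logarithmic factor in $k$ is lost. For a fixed number of constraints, this has two consequences. First, CRN can save a factor of order $k$ or more over procedures that treat the systems separately (Section~\ref{sec:examples}). Second, the upper bound needs only the usual form of CRN, in which system $i$ is run on the first $n_i$ random number streams and the $n_i$ are fixed in advance. Sequential sampling and more elaborate assignments of streams improve the worst case by at most a constant factor.

The lower bound uses indifference-zone relaxation as a proof device. Running any valid procedure at a geometric sequence of relaxed tolerance levels, with shifted thresholds, turns it into an estimator of all the means. All the levels together use only a constant multiple of the information used by one run, so checking feasibility is as hard as simultaneous estimation.

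We then turn from the worst case to individual configurations. For one constraint and known $\Sigma$, we give a procedure that estimates relaxed tolerance levels from the pooled data of all systems. At every mean vector, its cost is within a logarithmic factor of that of any valid procedure (Theorem~\ref{thm:izc}).

The source of the savings is well known in estimation: a heavily simulated system can serve as a control variate for lightly simulated ones \citep{PSTW,BL}. This idea underlies multilevel Monte Carlo \citep{HS,Giles,RS}, and \citet{HS} prove optimal rates over smoothness classes. \citet{SU} and \citet{CWW} minimize the variance of linear unbiased estimators by optimizing over groups of models, of which there are exponentially many. For linear bandits, \citet{FJJR} give bounds that are tight up to logarithms of the number of alternatives and of the smallest gap. \citet{KJKJ} replace the union bound by an expected Gaussian maximum, and prove a lower bound of that form for nonadaptive designs with the maximum likelihood rule. For independent systems, the need for a logarithmic multiplicity term is studied by \citet{MN}. We know of no earlier published result that matches upper and lower bounds, at a fixed confidence level and against sequential procedures, for an arbitrary CRN covariance matrix.

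Section~\ref{sec:background} sets out the problem. Section~\ref{sec:minimax} presents the first procedure and proves the main result. Section~\ref{sec:izc} treats the estimation of relaxed tolerance levels. Section~\ref{sec:examples} evaluates $\Gamma$, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

Let $Y_{i\ell j}$ be output $\ell\in\{1,\dots,s\}$ of system $i\in\{1,\dots,k\}$ when the system is driven by random number stream $j\in\{1,2,\dots\}$. Constraint $\ell$ has threshold $q_\ell$ and tolerance level $\epsilon_\ell>0$. We work with
\[
X_{i\ell j}=(Y_{i\ell j}-q_\ell)/\epsilon_\ell,\qquad x_{i\ell}=\E[X_{i\ell j}],
\]
so that all thresholds are $0$ and all tolerance levels are $1$. Put $d=ks$, and let $X_j\in\R^d$ collect the outputs of all systems on stream $j$. We write $b=(i,\ell)$ for a coordinate and $e_b$ for the corresponding unit vector. The following assumption is in force throughout.

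\begin{assumption}\label{as}
The vectors $X_1,X_2,\dots$ are independent with distribution $N(x,\Sigma)$, where $x\in\R^d$ is unknown and $\Sigma$ is positive definite. The error level satisfies $0<\alpha\le1/4$.
\end{assumption}

This adds joint normality across systems to the assumption of \citet{ZAKP}. It imposes no relation among the means of different systems.

System $i$ is \emph{desirable} if $x_{i\ell}\le-1$ for all $\ell$, \emph{unacceptable} if $x_{i\ell}\ge1$ for some $\ell$, and \emph{acceptable} otherwise. A correct decision (CD) occurs if every desirable system is declared feasible and every unacceptable system is declared infeasible.

At each step, a \emph{procedure} picks a pair $(i,j)$ that it has not picked before and observes $X_{i1j},\dots,X_{isj}$. This counts as one replication. The choice may depend on all earlier observations and on independent randomization. After $N$ replications, the procedure stops and classifies all systems. Independent sampling is the special case in which no stream is used twice. A procedure is \emph{valid} if, for every $x$, it stops almost surely and $\Pr_x\{\mathrm{CD}\}\ge1-\alpha$. The minimax cost is
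\[
N^*=\inf_{\text{valid procedures}}\ \sup_{x\in\R^d}\E_x[N],
\]
where the procedures may depend on $\Sigma$. We count replications only, and not the computation between them.

Let $G_C$ denote an $N(0,C)$ vector, and write $A\preceq B$ if $B-A$ is positive semidefinite. We call a positive definite matrix $C$ \emph{adequate} if $\Pr\{\|G_C\|_\infty>1\}\le\alpha$. For $g\in(0,\infty)^d$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\min_{C\text{ adequate}}\tr(\Sigma C^{-1}),\qquad
\gamma(g)=\min_{C\succ0:\ C_{bb}\le g_b^2\ \forall b}\tr(\Sigma C^{-1}).
\end{equation}
Both minima are attained, because the constraints are closed and bound $C$, while the objective bounds $C^{-1}$. We often use the fact that, for $J\succ0$ and $p>0$, the conditions $J\succeq p\,uu^\top$ and $u^\top J^{-1}u\le1/p$ are equivalent.

We need three standard facts about normal vectors. The first is due to \citet{Anderson}, and the other two can be found in \citet{BLM}.

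\begin{description}
\item[(G1)] If $\mathcal K$ is convex and symmetric about $0$, then $\Pr\{G_C+h\in\mathcal K\}\le\Pr\{G_C\in\mathcal K\}$ for every $h$. Hence $C'\preceq C$ implies $\Pr\{G_{C'}\in\mathcal K\}\ge\Pr\{G_C\in\mathcal K\}$.
\item[(G2)] If $a^\top C'a\le a^\top Ca$ for all $a\in\mathcal A=\{e_b\pm e_{b'}:1\le b,b'\le d\}$, then $\E\|G_{C'}\|_\infty\le\E\|G_C\|_\infty$. This is the Sudakov--Fernique inequality applied to the coordinates and their negatives.
\item[(G3)] Let $F$ be the largest of $|(G_C)_b|$ over some set of coordinates, and let $\sigma^2\ge\max_bC_{bb}$. For $t>0$, we have $\Pr\{F>\E F+t\}\le e^{-t^2/(2\sigma^2)}$ and $\Pr\{F>\operatorname{median}(F)+t\}\le\frac12e^{-t^2/(2\sigma^2)}$.
\end{description}

We also use the bound $\Pr\{|N(0,1)|>z\}\le e^{-z^2/2}$ for $z\ge0$.

\begin{lemma}\label{lem:adequate}
If $C$ is adequate, then $\max_bC_{bb}\le2/\log(2/\alpha)$ and $\E\|G_C\|_\infty\le2$.
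\end{lemma}

\begin{proof}
Let $z$ satisfy $\Pr\{N(0,1)>z\}=\alpha/2$. Then $z\ge1$ and $C_{bb}\le z^{-2}\le1$. The elementary bound $\Pr\{N(0,1)>z\}\ge e^{-2z^2}$ for $z\ge1$ gives $z^2\ge\frac12\log(2/\alpha)$, which proves the first claim. The median of $\|G_C\|_\infty$ is at most $1$, so integrating (G3) with $\sigma=1$ gives $\E\|G_C\|_\infty\le1+\frac12\sqrt{\pi/2}\le2$.
\end{proof}

\section{Feasibility Check with Common Random Numbers}\label{sec:minimax}

We describe Procedure $\FC$ in Section~\ref{sec:fc}, prove its validity and bound its cost in Section~\ref{sec:upper}, and prove the matching lower bound in Section~\ref{sec:lower}.

\subsection{Procedure $\FC$}\label{sec:fc}

An \emph{allocation} is a vector $n=(n_1,\dots,n_k)$ of positive integers. It prescribes that system $i$ be run on streams $1,\dots,n_i$. For $j\le\max_in_i$, let $\Pi_j$ be the matrix that extracts the coordinates of the systems with $n_i\ge j$, and put $\Omega_j=\Pi_j^\top(\Pi_j\Sigma\Pi_j^\top)^{-1}\Pi_j$. The generalized least squares estimator of $x$ is
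\begin{equation}\label{eq:gls}
\hat x=C(n)\sum_j\Omega_jX_j,\qquad C(n)=\Big(\sum_j\Omega_j\Big)^{-1}.
\end{equation}
It uses only observed outputs and has distribution $N(x,C(n))$. In effect, it adjusts the sample mean of each system by regression on the systems that have received more replications. Algorithm~\ref{alg:fc} chooses the cheapest allocation for which this estimator is accurate enough.

\begin{algorithm}[ht]
\caption{Procedure $\FC$}\label{alg:fc}
\noindent[\textbf{Setup}:] If $\Sigma$ is known, set $\widetilde\Sigma=\Sigma$. Otherwise, run all systems on
\[
n_0=1+\Big\lceil4\big(\sqrt d+\sqrt{2\log(2/\alpha)}\big)^2\Big\rceil
\]
common streams, let $\widetilde\Sigma$ be four times the sample covariance matrix, and discard these streams. Below, use $\widetilde\Sigma$ in place of $\Sigma$ in \eqref{eq:gls}.

\smallskip
\noindent[\textbf{Allocation}:] Among the allocations with $\Pr\{\|G_{C(n)}\|_\infty>1\}\le\alpha/2$, choose one that minimizes $\sum_in_i$, breaking ties lexicographically.

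\smallskip
\noindent[\textbf{Feasibility Check}:] Run the allocation and compute $\hat x$. Declare system $i$ feasible if $\hat x_{i\ell}\le0$ for all $\ell$, and infeasible otherwise.
\end{algorithm}

\subsection{Statistical Guarantee and Cost of $\FC$}\label{sec:upper}

The minimizer in \eqref{eq:Gamma} may ask for high precision along arbitrary linear combinations of the outputs, whereas we can only simulate individual systems. The first lemma replaces an arbitrary subspace by the span of a few given vectors. It combines the maximal-volume principle \citep{GT} with an eigenvalue estimate of the kind used in volume sampling \citep{GS}, and we do not claim it as new.

\begin{lemma}\label{lem:subset}
Let $\mathcal U$ be a finite subset of $\R^d$, and let $\mathcal E$ be a subspace of dimension $r$. There is a set $S\subseteq\mathcal U$ with $|S|\le2r$ such that
\[
\dist(u,\spn S)\le2\dist(u,\mathcal E)\quad\text{for all }u\in\mathcal U.
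\]
\end{lemma}

\begin{proof}
If $r=0$, take $S=\emptyset$. If $\dim\spn\mathcal U\le2r$, take a basis. Otherwise, fix $\eta>0$ and divide each $u\in\mathcal U$ by $\dist(u,\mathcal E)+\eta$. This changes no spans, and every rescaled vector lies within distance $1$ of $\mathcal E$. Let $S$ consist of $2r$ rescaled vectors whose Gram determinant is as large as possible. This determinant is positive.

Take a rescaled vector $u\notin\spn S$, and let $H$ be the Gram matrix of $S\cup\{u\}$. By Cramer's rule, each diagonal entry of $H^{-1}$ is the Gram determinant of the other $2r$ vectors divided by $\det H$. The largest diagonal entry is therefore the one belonging to $u$, and it equals $\dist(u,\spn S)^{-2}$.

By the Eckart--Young theorem, the sum of the $r+1$ smallest eigenvalues of $H$ is at most the sum of the squared distances from the $2r+1$ vectors to $\mathcal E$. That sum is at most $2r+1$. The Cauchy--Schwarz inequality gives $\tr H^{-1}\ge(r+1)^2/(2r+1)$, and so
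\[
\dist(u,\spn S)^{-2}\ge\frac{\tr H^{-1}}{2r+1}\ge\Big(\frac{r+1}{2r+1}\Big)^2\ge\frac14 .
\]
In the original scale, $\dist(u,\spn S)\le2(\dist(u,\mathcal E)+\eta)$ for all $u\in\mathcal U$. Since $\mathcal U$ has finitely many subsets, one of them works for arbitrarily small $\eta$.
\end{proof}

Applying this lemma at every scale yields an allocation.

\begin{lemma}\label{lem:alloc}
For every $C\succ0$ there is an allocation $n$ such that
\[
\sum_in_i\le k+64\tr(\Sigma C^{-1})\qquad\text{and}\qquad a^\top C(n)a\le a^\top Ca\quad\text{for all }a\in\mathcal A.
\]
In particular, $C(n)_{bb}\le C_{bb}$ for every $b$.
\end{lemma}

\begin{proof}
Let $M=8\,\Sigma^{1/2}C^{-1}\Sigma^{1/2}$, with eigenvalues $\lambda_1,\dots,\lambda_d$ and orthonormal eigenvectors $f_1,\dots,f_d$. For $m\ge1$, let $\mathcal E_m=\spn\{f_t:\lambda_t\ge2^m\}$ and $r_m=\dim\mathcal E_m$. Apply Lemma~\ref{lem:subset} to $\mathcal U=\{\Sigma^{1/2}a:a\in\mathcal A\}$ and $\mathcal E_m$, and call the resulting set $S_m$.

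Say that $S_m$ \emph{involves} system $i$ if it contains a vector $\Sigma^{1/2}a$ for which $a$ has a nonzero coordinate belonging to system $i$. Then $S_m$ involves at most $4r_m$ systems. Let $n_i$ be the largest $2^m$ such that $S_m$ involves $i$, and let $n_i=1$ if there is no such $m$. We have
\[
\sum_in_i\le k+4\sum_{m\ge1}2^mr_m=k+4\sum_t\ \sum_{m\ge1:\,2^m\le\lambda_t}2^m\le k+8\tr M=k+64\tr(\Sigma C^{-1}).
\]

The matrix $P_j=\Sigma^{1/2}\Omega_j\Sigma^{1/2}$ is the orthogonal projection onto $\spn\{\Sigma^{1/2}e_{(i,\ell)}:n_i\ge j,\ \ell\le s\}$. We set $P_j=0$ for $j>\max_in_i$. These projections decrease from $P_1=I$, and the range of $P_{2^m}$ contains $S_m$. All the $n_i$ are powers of two, so $Q=\sum_jP_j$ acts as multiplication by $2^m$ on the range of $P_{2^m}-P_{2^{m+1}}$ for each $m\ge0$. Consequently,
\[
Q^{-1}=\sum_{m\ge1}2^{-m}(I-P_{2^m}).
\]
Moreover, $C(n)=\Sigma^{1/2}Q^{-1}\Sigma^{1/2}$. For $a\in\mathcal A$ and $u=\Sigma^{1/2}a$, it follows that
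\begin{align*}
a^\top C(n)a&=\sum_{m\ge1}2^{-m}\|(I-P_{2^m})u\|_2^2\le4\sum_{m\ge1}2^{-m}\dist(u,\mathcal E_m)^2\\
&=4\sum_t(f_t^\top u)^2\sum_{m\ge1:\,2^m>\lambda_t}2^{-m}\le8\,u^\top M^{-1}u=a^\top Ca.
\end{align*}
The last claim of the lemma is the case $a=2e_b$.
\end{proof}

\begin{theorem}\label{thm:fc}
Under Assumption~\ref{as}, Procedure $\FC$ is valid. If $\Sigma$ is known, then $N\le k+1024\,\Gamma$. If $\Sigma$ is unknown, then $\E_x[N]\le k(n_0+1)+4096\,\Gamma$ for every $x$.
\end{theorem}

\begin{proof}
Let $C$ attain $\Gamma$. Apply Lemma~\ref{lem:alloc} with $\widetilde\Sigma$ in place of $\Sigma$ and $C/16$ in place of $C$. (If $\Sigma$ is unknown, $\widetilde\Sigma$ is almost surely positive definite because $n_0>d$.) By Lemma~\ref{lem:adequate} and (G2), the resulting allocation satisfies
\[
\E\|G_{C(n)}\|_\infty\le\frac12,\qquad\max_bC(n)_{bb}\le\frac1{8\log(2/\alpha)}.
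\]
Then (G3) gives $\Pr\{\|G_{C(n)}\|_\infty>1\}\le\alpha/2$. Thus the allocation step is well defined, and the allocation it chooses satisfies
\[
\sum_in_i\le k+1024\tr(\widetilde\Sigma C^{-1}).
\]
Both cost bounds follow, since $\E[\widetilde\Sigma]=4\Sigma$ when $\Sigma$ is unknown.

For validity, we first show that $\widetilde\Sigma\succeq\Sigma$ with probability at least $1-\alpha/2$. Only the case of unknown $\Sigma$ needs an argument. With $\nu=n_0-1$, the matrix $\Sigma^{-1/2}\widetilde\Sigma\Sigma^{-1/2}$ is distributed as $4Z^\top Z/\nu$, where $Z$ is a $\nu\times d$ matrix of independent standard normal variables. The smallest singular value of $Z$ is at least $\sqrt\nu-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ \citep{DS}. For $t=\sqrt{2\log(2/\alpha)}$, this lower bound is at least $\sqrt\nu/2$, as required.

Now condition on a value $\widetilde\Sigma\succeq\Sigma$. The estimator has the form $\hat x=\sum_jA_jX_j$, with fixed matrices $A_j$ that sum to $I$. It is therefore normal with mean $x$ and covariance matrix
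\[
\sum_jA_j\Sigma A_j^\top\preceq\sum_jA_j\widetilde\Sigma A_j^\top=C(n).
\]
By (G1), $\|\hat x-x\|_\infty<1$ with conditional probability at least $1-\alpha/2$. On this event all decisions are correct.
\end{proof}

\begin{remark}
The allocation does not depend on the thresholds. Hence one run of $\FC$ gives correct decisions for all choices of thresholds simultaneously, with probability at least $1-\alpha$. This covers the subjective constraints of \citet{Z22}.
\end{remark}

\subsection{Optimality of $\FC$}\label{sec:lower}

We begin by measuring the information that a procedure collects. Its \emph{transcript} consists of its randomization and its observations.

\begin{lemma}\label{lem:info}
For any procedure that stops almost surely for every $x$, there is a matrix $J\succeq0$, determined by the transcript, with the following properties.
\begin{enumerate}
\item[(i)] $\tr(\Sigma J)=sN$.
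\item[(ii)] The log-likelihood of the transcript is a quadratic function of $x$ with Hessian $-J$.
\item[(iii)] If $\E_x[N]<\infty$, the Kullback--Leibler divergence of the law of the transcript under $x$ from its law under $x+h$ is $\frac12h^\top\E_x[J]h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that step $t$ runs system $i$ on stream $j$. Let $L_tX_j$ be the vector of the $s$ new outputs minus their linear regression on the outputs already observed on stream $j$. The $s\times d$ matrix $L_t$ is determined by the past, does not depend on $x$, and takes finitely many values. Given the past, observing the new outputs is equivalent to observing $L_tX_j$, whose conditional distribution is $N(L_tx,L_t\Sigma L_t^\top)$. Put
\[
J=\sum_{t\le N}L_t^\top(L_t\Sigma L_t^\top)^{-1}L_t .
\]
Each term contributes $s$ to $\tr(\Sigma J)$, which gives (i). Multiplying the conditional densities gives (ii). The chain rule for divergence and Wald's identity give (iii).
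\end{proof}

The next lemma is a standard change of measure, as in \citet{KCG}.

\begin{lemma}\label{lem:change}
Every valid procedure satisfies $\E_x[N]\ge k/2$ for all $x$. Suppose in addition that $\E_x[N]<\infty$ and that either $s=1$ or $x=-\one$, where $\one$ is the vector of ones. Then, for every coordinate $b$,
\[
\E_x[J]\succeq\frac{\log(1/\alpha)}{5(|x_b|+1)^2}\,e_be_b^\top .
\]
\end{lemma}

\begin{proof}
The probability that system $i$ is never simulated and is declared feasible does not depend on the means of system $i$. Making that system unacceptable shows that this probability is at most $\alpha$. The same reasoning applies to the opposite decision. So each system is simulated with probability at least $1-2\alpha\ge1/2$.

For the second claim, let $b$ belong to system $i$. If $s=1$, choose a decision about system $i$ that has probability at least $1/2$ under $x$. If $x=-\one$, choose the decision ``feasible,'' which has this property. In both cases there is a number $\delta$ with $|\delta|\le|x_b|+1$ such that the chosen decision is wrong under $x+h$ whenever $h_b=\delta$. Its probability under $x+h$ is then at most $\alpha$, and in particular $\delta\ne0$. By Lemma~\ref{lem:info}(iii) and the data processing inequality,
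\[
h^\top\E_x[J]h\ge\log\frac1{4\alpha(1-\alpha)}\ge\frac15\log\frac1\alpha\qquad\text{whenever }h_b=\delta.
\]
The last step holds because $4\alpha^{4/5}(1-\alpha)\le1$ for $\alpha\le1/4$. The claim follows by homogeneity in $h$.
\end{proof}

Lemma~\ref{lem:change} controls one coordinate at a time, so it cannot detect the cost of making $k$ decisions simultaneously. That cost is captured by the next lemma, whose proof uses relaxed tolerance levels.

\begin{lemma}\label{lem:relax}
Suppose that a valid procedure satisfies $\sup_x\E_x[N]\le B<\infty$. For each constraint $\ell$ there is a matrix $J_\ell\succ0$ such that $\tr(\Sigma J_\ell)\le115\,sB$ and, for $G\sim N(0,J_\ell^{-1})$,
\[
\Pr\big\{\max_i|G_{i\ell}|>2\big\}\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Choose $v$ so large that $\tr(\Sigma)/v\le B$, and give $x$ the prior distribution $N(0,vI)$. Put $\xi_\tau=(3/2)^\tau$, and choose $T$ so that $\Pr\{\|x\|_\infty>3\xi_T\}\le1/20$.

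\emph{Relaxed calls.} For $\xi\ge1$ and $m\in\R^d$, a \emph{call with tolerance level $\xi$ and thresholds $m$} runs the given procedure on unused streams, with $X_j$ replaced by
\[
\big(X_j+\sqrt{\xi^2-1}\,W_j-m\big)/\xi .
\]
Here the $W_j$ are new independent $N(0,\Sigma)$ vectors that are not revealed. The modified outputs have mean $(x-m)/\xi$ and covariance matrix $\Sigma$. Hence, given $x$ and all earlier calls, the call is correct for the mean $(x-m)/\xi$ with probability at least $3/4$, and it uses at most $B$ replications in expectation. As a function of $x$, its log-likelihood has Hessian $-\xi^{-2}J$, where $J$ is the matrix of Lemma~\ref{lem:info} for that call.

\emph{An estimator.} Set $m_{i\ell'}=4\xi_T$ for all $i$ and all $\ell'\ne\ell$, and keep these values fixed. Start with $m_{i\ell}=0$. For $\tau=T,T-1,\dots,0$, make $8\tau+25$ calls with tolerance level $\xi_\tau$ and thresholds $m$. Then decrease $m_{i\ell}$ by $\xi_\tau$ if a majority of these calls declared system $i$ feasible, and increase it by $\xi_\tau$ otherwise.

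Consider the event that $\|x\|_\infty\le3\xi_T$ and that, at every level, a majority of the calls are entirely correct. By Hoeffding's inequality, this event fails with probability at most
\[
\frac1{20}+\sum_{\tau\ge0}e^{-(8\tau+25)/8}\le\frac18 .
\]
We claim that on this event $|x_{i\ell}-m_{i\ell}|\le3\xi_\tau$ for all $i$ at the start of level $\tau$. This is true for $\tau=T$. Suppose that it is true for some $\tau$. The majority decision about system $i$ agrees with at least one correct call. Also, $(x_{i\ell'}-m_{i\ell'})/\xi_\tau\le-1$ for all $\ell'\ne\ell$. A majority for ``feasible'' therefore implies $x_{i\ell}-m_{i\ell}\in[-3\xi_\tau,\xi_\tau)$, and a majority for ``infeasible'' implies $x_{i\ell}-m_{i\ell}\in(-\xi_\tau,3\xi_\tau]$. In either case the update leaves an error of at most $2\xi_\tau=3\xi_{\tau-1}$. This proves the claim, and it shows that the final thresholds satisfy
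\begin{equation}\label{eq:est}
\Pr\big\{\max_i|x_{i\ell}-m_{i\ell}|>2\big\}\le\tfrac18 .
\end{equation}

\emph{The posterior distribution.} Let $J'$ be the sum of the matrices $\xi^{-2}J$ over all calls. By Lemma~\ref{lem:info}(i),
\[
\E[\tr(\Sigma J')]\le sB\sum_{\tau\ge0}(8\tau+25)(4/9)^\tau\le57\,sB.
\]
By Lemma~\ref{lem:info}(ii), the posterior distribution of $x$ given the transcripts of all calls is normal with covariance matrix $(J'+v^{-1}I)^{-1}$. Let $\pi(J')$ be the probability that a centered normal vector $G$ with this covariance matrix has $\max_i|G_{i\ell}|>2$. The final thresholds are determined by the transcripts, so (G1) and \eqref{eq:est} give $\E[\pi(J')]\le1/8$.

By Markov's inequality, $\Pr\{\pi(J')>1/2\}\le1/4$ and $\Pr\{\tr(\Sigma J')>114\,sB\}\le1/2$. Some realization of $J'$ avoids both events. For that realization, $J_\ell=J'+v^{-1}I$ has the required properties.
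\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for all $k$, $s$, and $\Sigma$,
\[
\max\Big\{\frac k2,\ \frac{\Gamma}{2000\,s^2}\Big\}\le N^*\le k+1024\,\Gamma .
\]
\end{theorem}

\begin{proof}
The upper bound is in Theorem~\ref{thm:fc}, and the bound $k/2$ is in Lemma~\ref{lem:change}. Take any valid procedure with $B=\sup_x\E_x[N]<\infty$. Let $\bar J=\E_{-\one}[J]$, let $J_1,\dots,J_s$ be as in Lemma~\ref{lem:relax}, and define $C$ by
\[
C^{-1}=16\sum_{\ell=1}^sJ_\ell+160\,s\,\bar J .
\]
Since $C\preceq J_\ell^{-1}/16$, (G1) shows that the median of $\max_i|(G_C)_{i\ell}|$ is at most $1/2$ for each $\ell$. Lemma~\ref{lem:change} gives $\bar J\succeq\frac1{20}\log(1/\alpha)\,e_be_b^\top$, so $C_{bb}\le1/(8s\log(1/\alpha))$ for each $b$. By (G3) and a union bound over the constraints,
\[
\Pr\{\|G_C\|_\infty>1\}\le s\alpha^s\le\alpha .
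\]
Thus $C$ is adequate, and
\[
\Gamma\le\tr(\Sigma C^{-1})\le16s\cdot115\,sB+160\,s\cdot sB=2000\,s^2B.\qedhere
\]
\end{proof}

\begin{remark}
If all tolerance levels are multiplied by $t$, then $\Gamma$ is multiplied by $t^{-2}$, while $n_0$ does not change. For fixed $s$, Procedure $\FC$ with unknown $\Sigma$ is therefore also minimax up to a constant factor once the tolerance levels are small enough that $\Gamma\ge kn_0$.
\end{remark}

\section{Indifference-Zone Relaxation with Common Random Numbers}\label{sec:izc}

Procedure $\FC$ is designed for the worst case and gains nothing from systems that are far from the threshold. In this section we assume that $s=1$ and that $\Sigma$ is known, and we give a procedure whose cost adapts to the means. For a mean vector $x$, put
\[
g_i=|x_i|+1,\qquad\gamma_x=\gamma(g),
\]
where $\gamma$ is defined in \eqref{eq:Gamma}.

\subsection{Procedure $\IZC$}

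Like $\mathcal{IZE}$, Procedure $\IZC$ chooses a relaxed tolerance level for each system from preliminary data and then decides on new data. Under CRN these levels must be chosen jointly, because the price of precision for one system depends on the precision bought for the others. The combinations available for a unit budget form the set
\[
\mathcal P=\big\{p\in[0,\infty)^k:\ \text{some }J\succeq0\text{ has }\tr(\Sigma J)\le1\text{ and }J\succeq p_ie_ie_i^\top\text{ for all }i\big\}.
\]
This set is convex and compact. By \eqref{eq:Gamma}, it contains the vector with coordinates $1/(\gamma_xg_i^2)$.

To \emph{estimate at precision $p$} means to run, on unused streams, the cheapest allocation with $C(n)_{ii}\le1/p_i$ for all $i$, and to compute $\hat x$ by \eqref{eq:gls}. If $p\in B\mathcal P$ has positive coordinates, then Lemma~\ref{lem:alloc} shows that this takes at most $k+64B$ replications.

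The procedure is given in Algorithm~\ref{alg:izc}. Its estimation step combines proportionally fair allocation \citep{Kelly} with multiplicative weights \citep{FS}. A system loses weight whenever the precision it received appears sufficient for it. When $\xi_i\ge1$, the stopping condition says that $\hat x_i$ lies on the same side of the two shifted thresholds $\pm(\xi_i-1)$. This is the agreement rule of \citet{ZAKP}.

\begin{algorithm}[ht]
\caption{Procedure $\IZC$}\label{alg:izc}
\noindent[\textbf{Setup}:] Set $\tau=1$.

\smallskip
\noindent[\textbf{Initialization}:] Set $B_\tau=2^\tau k$, $R_\tau=\lceil2\log(4k\tau^2/\alpha)\rceil$, and $c_i=0$ for all $i$.

\smallskip
\noindent[\textbf{Estimation}:] In each round $t=1,\dots,R_\tau$:
\begin{itemize}
\item Let $p^{(t)}$ maximize $\sum_i16^{-c_i}\log p_i$ over $p\in B_\tau\mathcal P$, and estimate at precision $p^{(t)}$.
\item Increase $c_i$ by one for each $i$ with $(|\hat x_i|+1)\big(p^{(t)}_i\big)^{1/2}\ge8$.
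\end{itemize}
Then set $p=\sum_tp^{(t)}$, and set the relaxed tolerance levels $\xi_i=\sqrt{R_\tau/p_i}$.

\smallskip
\noindent[\textbf{Feasibility Check}:] Estimate at precision $p$ to obtain a new $\hat x$.

\smallskip
\noindent[\textbf{Stopping Condition}:] If $|\hat x_i|+1>\xi_i$ for all $i$, declare feasible exactly the systems with $\hat x_i\le0$, and stop. Otherwise, increase $\tau$ by one and return to [\textbf{Initialization}].
\end{algorithm}

\subsection{Statistical Guarantee and Cost of $\IZC$}

We call the pass with index $\tau$ \emph{stage} $\tau$. Its feasibility check is \emph{accurate} if $|\hat x_i-x_i|\le\xi_i$ for all $i$. The check uses new streams, so given everything that precedes it,
\begin{equation}\label{eq:accurate}
\Pr\{\text{the check in stage $\tau$ is not accurate}\}\le ke^{-R_\tau/2}\le\frac{\alpha}{4\tau^2}.
\end{equation}

\begin{lemma}\label{lem:stage}
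Suppose that stage $\tau$ is reached and $B_\tau\ge4608\,\gamma_x$. Then, given the earlier stages, $\IZC$ stops in stage $\tau$ with probability at least $7/8$.
\end{lemma}

\begin{proof}
Write $B=B_\tau$ and $R=R_\tau$. Call round $t$ \emph{misleading} for system $i$ if its estimate satisfies $|\hat x_i-x_i|>4\big(p_i^{(t)}\big)^{-1/2}$. Given the past, this has probability at most $\Pr\{|N(0,1)|>4\}\le10^{-4}$.

At the start of round $t$, put $w_i=16^{-c_i}$ and $W=\sum_iw_i$. Optimality of $p^{(t)}$ over a convex set gives $\sum_iw_ip_i'/p_i^{(t)}\le W$ for every $p'\in B\mathcal P$. Taking $p_i'=B/(\gamma_xg_i^2)$, we obtain
\[
\sum_i\frac{w_i}{g_i^2p_i^{(t)}}\le\frac{\gamma_x}{B}\,W .
\]
So the systems with $g_i^2p_i^{(t)}<144$ have total weight at most $144\,W/4608=W/32$. Every other system has its counter increased unless the round is misleading for it. The conditional expectation of the total weight after the round is therefore at most
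\[
\big(\tfrac1{32}+\tfrac1{16}+10^{-4}\big)W\le W/8 .
\]
After $R$ rounds, the expected total weight is at most $k8^{-R}$. If some $c_i\le R/2$ at that time, the total weight is at least $4^{-R}$. By Markov's inequality, this has probability at most $k2^{-R}$.

A union bound over systems and sets of rounds shows that some system has at least $R/4$ misleading rounds with probability at most $k2^R(10^{-4})^{R/4}=k5^{-R}$.

Outside these two events, each system $i$ has more than $R/4$ rounds that increase its counter and are not misleading. In each such round, $g_i^2p_i^{(t)}\ge16$. Hence $p_i>4R/g_i^2$, and so $\xi_i<g_i/2$. If the check is accurate, then $|\hat x_i|+1\ge g_i-\xi_i>\xi_i$ for all $i$, and the procedure stops. Since $R\ge2\log(16k)$, the total probability of the exceptional events is at most
\[
k2^{-R}+k5^{-R}+\frac\alpha4\le\frac1{32}+\frac1{32}+\frac1{16}=\frac18.\qedhere
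\]
\end{proof}

\begin{theorem}\label{thm:izc}
Under Assumption~\ref{as}, let $s=1$ and let $\Sigma$ be known. Then $\IZC$ is valid, and there is a universal constant $K$ such that, for every $x$,
\[
\E_x[N]\le K\,(k+\gamma_x)\Big[\log\frac k\alpha+\log\log\Big(3+\frac{\gamma_x}k\Big)\Big].
\]
Conversely, every valid procedure satisfies $\E_x[N]\ge\max\{k/2,\ \frac15\gamma_x\log(1/\alpha)\}$ for every $x$.
\end{theorem}

\begin{proof}
By convexity, the vector $p$ in stage $\tau$ belongs to $R_\tau B_\tau\mathcal P$. The number of replications in that stage is therefore at most
\[
R_\tau(k+64B_\tau)+k+64R_\tau B_\tau\le129\,R_\tau B_\tau .
\]
From one stage to the next, the bound on the right grows by a factor between $2$ and $4$. Let $\tau_0$ be the first $\tau\ge1$ with $B_\tau\ge4608\,\gamma_x$. By Lemma~\ref{lem:stage}, stage $\tau_0+j$ is reached with probability at most $8^{-j}$. Hence
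\[
\E_x[N]\le129\,R_{\tau_0}B_{\tau_0}\Big(\sum_{j\ge1}2^{-j}+\sum_{j\ge0}4^j8^{-j}\Big)=387\,R_{\tau_0}B_{\tau_0}.
\]
We have $B_{\tau_0}\le\max\{2k,9216\,\gamma_x\}$ and $\tau_0=\log_2(B_{\tau_0}/k)$. This gives the upper bound, and it shows that the procedure stops almost surely.

By \eqref{eq:accurate}, all checks are accurate with probability at least $1-\alpha$. Suppose that the final check is accurate. If $\hat x_i\le0$, then $x_i\le\hat x_i+\xi_i<1$, so system $i$ is not unacceptable. If $\hat x_i>0$, then $x_i\ge\hat x_i-\xi_i>-1$, so system $i$ is not desirable. Thus $\IZC$ is valid.

For the converse, we may assume that $\E_x[N]<\infty$. By Lemma~\ref{lem:change}, $\E_x[J]$ is positive definite, and $C=\frac15\log(1/\alpha)\,\E_x[J]^{-1}$ has $C_{ii}\le g_i^2$ for all $i$. Lemma~\ref{lem:info}(i) then gives $\gamma_x\le\tr(\Sigma C^{-1})=5\E_x[N]/\log(1/\alpha)$. The bound $k/2$ is in Lemma~\ref{lem:change}.
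\end{proof}

\begin{remark}
One procedure can have both cost guarantees. Run $\IZC$ at error level $\alpha/2$, and switch to $\FC$ on new streams if it is about to exceed the number of replications that $\FC$ needs. For known $\Sigma$, the error probability of $\FC$ is at most $\alpha/2$, so the combination is valid. Its cost is at most twice the smaller of the two costs.
\end{remark}

\section{Evaluating the Minimax Cost}\label{sec:examples}

Throughout this section, $s=1$. We give a dual formula in Section~\ref{sec:dual} and apply it to two covariance structures in Section~\ref{sec:configs}.

\subsection{A Dual Formula}\label{sec:dual}

Lemma~\ref{lem:adequate} and the Bonferroni inequality give
\begin{equation}\label{eq:sandwich}
\tfrac12\gamma(\one)\log(1/\alpha)\le\Gamma\le2\gamma(\one)\log(k/\alpha).
\end{equation}
The quantity $\gamma(\one)$ depends on $C$ only through its variances. Programs of this form appear as factorization norms in differential privacy \citep{ENU}. To locate $\Gamma$ between the two sides of \eqref{eq:sandwich}, define
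\[
\Gamma_0=\min_{C\succ0}\ \tr(\Sigma C^{-1})\,\big(\E\|G_C\|_\infty\big)^2 .
\]
The objective is invariant under scaling of $C$. After the normalization $\E\|G_C\|_\infty=1$, the minimum is attained for the same reason as in \eqref{eq:Gamma}. For a matrix $A$ with singular values $\varsigma_t$, write $\|A\|_{(r)}=(\sum_t\varsigma_t^{\,r})^{1/r}$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] $\Gamma_0/4\le\Gamma\le4\Gamma_0+8\gamma(\one)\log(1/\alpha)$.
\item[(ii)] Let $\Sigma=VV^\top$ with $V\in\R^{k\times m}$, let $Z\sim N(0,I_m)$, and let $\phi:\R^m\to\{\pm e_1,\dots,\pm e_k\}$ be measurable. Then
\[
\Gamma_0\ge\big\|V^\top\E[\phi(Z)Z^\top]\big\|_{(2/3)}^2 .
\]
Equality holds for $V=\Sigma^{1/2}$ and a suitable $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bound follows from Lemma~\ref{lem:adequate}. Let $C_0$ attain $\Gamma_0$ with $\E\|G_{C_0}\|_\infty=1$, let $C_1$ attain $\gamma(\one)$, and put $C^{-1}=4C_0^{-1}+8\log(1/\alpha)C_1^{-1}$. Then $\E\|G_C\|_\infty\le1/2$ and $C_{ii}\le1/(8\log(1/\alpha))$. By (G3), $C$ is adequate.

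(ii) Put $\Phi=\E[\phi(Z)Z^\top]$, and let $C\succ0$. H\"older's inequality for singular values \citep{Bhatia} gives
\[
\|V^\top\Phi\|_{(2/3)}\le\|V^\top C^{-1/2}\|_{(2)}\,\|C^{1/2}\Phi\|_{(1)} .
\]
The square of the first factor is $\tr(\Sigma C^{-1})$. The second factor is the maximum of $\E[\phi(Z)^\top C^{1/2}OZ]$ over $k\times m$ matrices $O$ of operator norm at most $1$. The covariance matrix of $C^{1/2}OZ$ is at most $C$ in the order $\preceq$, so this factor is at most $\E\|G_C\|_\infty$. This proves the inequality.

For equality, we use a stationarity argument like the one in Lewis's lemma \citep[see][]{Pisier}. Write a minimizer as $C=AA^\top$ with $A$ square. Put $F=A^{-1}\Sigma^{1/2}$, $f(A)=\|F\|_{(2)}^2$, and $w(A)=\E\|AZ\|_\infty$. Let $\phi(Z)$ be the almost surely unique signed unit vector with $\phi(Z)^\top AZ=\|AZ\|_\infty$. Dominated convergence gives $\nabla w=\Phi$, and direct differentiation gives $\nabla f=-2A^{-\top}FF^\top$. Since $A$ minimizes $fw^2$, we have $\Phi=(w/f)A^{-\top}FF^\top$. Therefore $\Sigma^{1/2}\Phi=(w/f)F^\top FF^\top$, and
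\[
\|\Sigma^{1/2}\Phi\|_{(2/3)}^2=(w/f)^2f^3=\Gamma_0.\qedhere
\]
\end{proof}

\subsection{Two Covariance Structures}\label{sec:configs}

Let $\epsilon$ be the tolerance level and $\Sigma_Y$ the covariance matrix of the original outputs, so that $\Sigma=\Sigma_Y/\epsilon^2$.

In the \emph{equicorrelated} case, $\Sigma_Y=(1-\rho)I+\rho\one\one^\top$ with $0\le\rho<1$.

In the \emph{hierarchical} case, the $k=2^L$ systems are the leaves of a binary tree of depth $L\ge1$. Each node $u$, of depth $|u|\in\{0,\dots,L\}$, adds an independent $N(0,2^{-|u|})$ term to all the systems descending from it. Thus $\Sigma_Y=\sum_u2^{-|u|}\one_u\one_u^\top$, where $\one_u$ indicates those systems. This models a grid of designs in which neighbors share most of their noise. All the variances are equal and lie between $1$ and $2$.

\begin{corollary}\label{cor}
Under Assumption~\ref{as}, with $s=1$ and $k\ge2$, the following hold up to universal constant factors:
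\begin{align*}
N^*&\asymp k+\epsilon^{-2}\big[(1-\rho)k\log(k/\alpha)+\rho\log(1/\alpha)\big]&&\text{in the equicorrelated case},\\
N^*&\asymp k+\epsilon^{-2}(\log k)^2\log(k/\alpha)&&\text{in the hierarchical case}.
\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and homogeneity, it suffices to evaluate $\Gamma$ for $\epsilon=1$.

\emph{Equicorrelated case.} First let $\rho=0$. Then $\gamma(\one)=k$. In Lemma~\ref{lem:dual}(ii), take $V=I$ and let $\phi(Z)=e_i$ when $Z_i$ is the largest coordinate. Put $\mu=\E\max_iZ_i\asymp\sqrt{\log k}$. By symmetry, $\Phi$ has diagonal entries $\mu/k$, equal off-diagonal entries, and zero row sums. It therefore has $k-1$ singular values equal to $\mu/(k-1)$, which gives $\Gamma_0\ge(k-1)\mu^2$. Together with Lemma~\ref{lem:dual}(i) and \eqref{eq:sandwich}, this yields $\Gamma\asymp k\log(k/\alpha)$.

For general $\rho$ and adequate $C$, we have $\tr(\Sigma C^{-1})=(1-\rho)\tr C^{-1}+\rho\one^\top C^{-1}\one$. The case $\rho=0$ bounds $\tr C^{-1}$ from below, and $\one^\top C^{-1}\one\ge1/C_{11}\ge\frac12\log(2/\alpha)$ by Lemma~\ref{lem:adequate}. For the upper bound, take
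\[
C=\frac{I}{8\log(2k/\alpha)}+\frac{\one\one^\top}{8\log(2/\alpha)} .
\]
Then $G_C$ is a sum of two normal vectors, each of which has maximum norm above $1/2$ with probability at most $\alpha/2$. So $C$ is adequate, and $\tr(\Sigma C^{-1})\le8(1-\rho)k\log(2k/\alpha)+8\rho\log(2/\alpha)$.

\emph{Hierarchical case.} The matrix $C=(L+1)^{-1}\sum_u\one_u\one_u^\top$ has unit diagonal, and $\one_u^\top C^{-1}\one_u\le L+1$ for every $u$. Hence $\gamma(\one)\le(L+1)^2$.

For $0\le j<L$, the $2^j$ Haar vectors attached to the nodes of depth $j$ are eigenvectors of $\Sigma$ with eigenvalues at least $k4^{-j-1}$. So $\tr\Sigma^{1/2}\ge\sqrt k\,L/2$. The Cauchy--Schwarz inequality $(\tr\Sigma^{1/2})^2\le\tr(\Sigma C^{-1})\tr C$ then gives $\gamma(\one)\ge L^2/4$.

In view of \eqref{eq:sandwich} and Lemma~\ref{lem:dual}(i), it remains to bound $\Gamma_0$ below by a multiple of $L^3$. Let $V$ have columns $2^{-|u|/2}\one_u$, so that $Z$ is indexed by the nodes. Walk down from the root, always moving to the child with the larger value of $Z$, and let $\phi(Z)$ be the unit vector of the leaf reached. For an internal node $u$ with children $u0$ and $u1$, put $\delta_u=(e_{u0}-e_{u1})/\sqrt2$. The variables $\zeta_u=\delta_u^\top Z$ are independent standard normal variables, and whether the walk visits $u$ depends only on those belonging to the strict ancestors of $u$. Thus
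\[
\delta_u^\top V^\top\Phi\,\delta_{u'}=2^{-|u|/2-1}\,\E\big[\mathbb I(\text{the walk visits }u)\operatorname{sign}(\zeta_u)\,\zeta_{u'}\big]
=\frac{2^{-3|u|/2}}{\sqrt{2\pi}}\,\mathbb I(u=u').
\]
The $\delta_u$ are orthonormal, and compressing a matrix to a subspace does not increase its singular values. Summing over the internal nodes, Lemma~\ref{lem:dual}(ii) gives
\[
\Gamma_0\ge\frac1{2\pi}\Big(\sum_{|u|<L}2^{-|u|}\Big)^3=\frac{L^3}{2\pi}.\qedhere
\]
\end{proof}

\subsection{Discussion}

Consider a procedure that is valid for independent systems and samples each system according to its own observations, as those of \citet{BK} and \citet{ZAKP} do. Its expected cost is the same with or without CRN. By the case $\rho=0$ of Corollary~\ref{cor}, its worst-case cost under either covariance structure is at least of order $\epsilon^{-2}k\log(k/\alpha)$. For small $\epsilon$, Procedure $\FC$ improves on this by a factor of order at least $k/\log^2k$ in the hierarchical case. In the equicorrelated case with $1-\rho\le1/(k\log k)$, the factor is of order at least $k\log(k/\alpha)/\log(1/\alpha)$.

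The equicorrelated case also shows that each side of \eqref{eq:sandwich} can be the correct order. At a fixed confidence level, neither the change-of-measure bound nor the Bonferroni bound determines the cost. Finally, for $\Sigma=I$ we have $\gamma_x\le k$ for all $x$, while $N^*\asymp k\log(k/\alpha)$. Hence the term $\log k$ cannot be removed from the upper bound of Theorem~\ref{thm:izc}.

\section{Conclusions}\label{sec:conclusions}

For jointly normal outputs with a known covariance matrix, a fixed number of constraints, and $\alpha\le1/4$, we have determined the minimax cost of feasibility determination under CRN up to constant factors. It can be far below the cost of procedures that treat the systems separately, and it is attained by a fixed allocation with ordinary CRN. Relaxed tolerance levels enter twice. They yield the lower bound against all sequential procedures. For one constraint, estimating them jointly yields a procedure that is within a logarithmic factor of optimal at every mean vector.

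Several questions remain. We have not optimized the constants, studied how to compute the allocations efficiently, or carried out numerical experiments. We do not know the sharp dependence on the number of constraints, or the minimax cost with unknown $\Sigma$ when the first stage of $\FC$ dominates. It would also be of interest to extend Theorem~\ref{thm:izc} to several constraints and to unknown covariance matrices.

\end{document}
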